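# Weakly Sequentially Continuous Coercive Monotone Operators Exist on Reflexive $L^p[0,1]$ Exactly When $4/3\le p\le 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$. The duality mapping of $L^p[0,1]$ is weakly sequentially continuous only for $p=2$. We prove that some coercive monotone operator from $L^p[0,1]$ into its dual is weakly sequentially continuous if and only if $4/3\le p\le4$. In this range we construct a bijection of this kind that is uniformly monotone and uniformly continuous on bounded sets. It is strongly monotone on bounded sets when $4/3\le p\le2$, and this range is also exact. For $4/3\le p\le 4$, we deduce weak convergence of a proximal-point method for convex functions whose minimizers form an affine set and whose sublevel sets lie within bounded distance of it. For the same $p$, we show that every bounded linear operator from a subspace of $L^p[0,1]$ into a $C(K)$ space extends to $L^p[0,1]$.

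## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. The proximal-point algorithm for a maximal monotone operator $T\subset E\times E^*$ with a zero is

$$x_{n+1}=(J+r_nT)^{-1}Jx_n,\qquad \inf_n r_n>0. \tag{1.1}$$

In 1976, Rockafellar [1] proved that it converges weakly in Hilbert spaces. In 2004, Kamimura, Kohsaka and Takahashi [2] reached the same conclusion in $E$, provided that $J$ is *weakly sequentially continuous*:

$$x_n\rightharpoonup x\quad\Longrightarrow\quad Jx_n\rightharpoonup Jx. \tag{1.2}$$

In 2008, Iiduka and Takahashi [3] used (1.2) and 2-uniform convexity to treat variational inequalities. In 2011, Wattanawitoon and Kumam [4, Theorem 4.2] combined both methods with the resolvent of a mixed equilibrium problem. Their hypotheses on the space amount to three properties of $J$: strong monotonicity, uniform continuity on bounded sets, and (1.2).

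The first two properties hold in $L^p=L^p[0,1]$ for $1<p\le2$, but the third is a long-standing obstacle. The generalized duality mapping $J_px=|x|^{p-2}x$ is weakly sequentially continuous on $\ell^p$ (Browder [5]). In 1967, Opial [6] showed that on $L^p$, $p\ne2$, no duality mapping has this property, whatever the gauge. By Kalton's work on property (M) [7], an equivalent norm does not help. The same continuity condition arises for gradients of Bregman functions; see [8].

All of these mappings are gradients. However, the resolvent $(G+rT)^{-1}G$ also makes sense for monotone operators $G$ that are not gradients, as in Bùi and Combettes [9]. It is therefore natural to ask whether $L^p$ carries *any* operator with the three properties required in [4], or at least a coercive monotone operator satisfying (1.2).

We answer this question for all $1<p<\infty$, with strong monotonicity understood on bounded sets. Let $\chi_1=1,\chi_2,\dots$ be the Haar functions in their usual order, normalized so that $|\chi_n|$ is the indicator of a dyadic interval $I_n$. For $2\le p\le4$ define

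$$G\Big(\sum_n c_n\chi_n\Big)=\sum_n\frac{(\sigma_n+c_n^2)^{p/2}-\sigma_n^{p/2}}{c_n}\,\chi_n,\qquad \sigma_n=\sum_{k<n,\ I_k\supset I_n}c_k^2, \tag{1.3}$$

where a term with $c_n=0$ is zero. Each coefficient on the right depends on finitely many $c_k$, which gives weak sequential continuity. We show that $G$ is uniformly monotone, and its inverse covers the exponents $4/3\le p\le2$. Conversely, we show that no operator of any form works for the remaining exponents. The outcome is Corollary 4.3:

> For $1<p<\infty$, the space $L^p$ carries a weakly sequentially continuous coercive monotone operator if and only if $4/3\le p\le4$. It carries a weakly sequentially continuous operator that is strongly monotone on bounded sets if and only if $4/3\le p\le2$.

For $p\neq2$ the operator $G$ is not a gradient, so it has no Lyapunov functional of the kind used in [4]. We do not claim that [4, Theorem 4.2] extends to $L^p$. Section 5 proves weak convergence for a class of minimization problems with affine solution sets.

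Section 5 also gives a consequence in the linear theory. Zippin used weak continuity of duality mappings to extend $C(K)$-valued operators from subspaces of $\ell^p$; see [10]. Johnson and Zippin [11] asked whether such extensions exist in $L^p$, and Kalton [12] showed that they can fail in superreflexive spaces. We obtain a positive answer for $4/3\le p\le4$. We know of no earlier answer for any $p\ne2$.

Several ingredients come from elsewhere. Martingale transforms by powers of the running square function appear in Garsia [13], and the quotient in (1.3) is a discrete gradient in the sense of Itoh and Abe [14]. The converse uses iterated limits in the manner of Brunel and Sucheston [15], the dilation operators from Lemberg's proof of Krivine's theorem [16], and the usual test functions for Hardy's inequality.

## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space, $1<p<\infty$, and $q=p/(p-1)$. Euclidean norms are written $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line.

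An operator $B:E\to E^*$ is *monotone* if $\langle x-y,Bx-By\rangle\ge0$ for all $x,y$. It is *coercive* if $\langle x,Bx\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. It is *strongly monotone on bounded sets* if each bounded set admits $c>0$ such that $\langle x-y,Bx-By\rangle\ge c\|x-y\|^2$ on that set. A weakly sequentially continuous operator is bounded on bounded sets, because bounded sequences have weakly convergent subsequences.

**Lemma 2.1** (see Browder [17]). *Let $G:E\to E^*$ be monotone, continuous, and bounded on bounded sets, and let $T\subset E\times E^*$ be maximal monotone. If $\langle x-x_0,Gx\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ for some $x_0\in D(T)$, then $G+T$ is onto.*

For $f=\sum c_n\chi_n$, write $Df(t)=(c_n\chi_n(t))_{n\ge1}$.

**Lemma 2.2** (see Paley [18]). *Let $1<r<\infty$. A Haar series $f$ converges in $L^r$ if and only if $Df\in L^r(\ell^2)$. The norms $\|f\|_r$ and $\|Df\|_{L^r(\ell^2)}$ are equivalent, with constants depending only on $r$.*

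By orthogonality, $\langle f,g\rangle=\int_0^1\langle Df,Dg\rangle\,dt$ for $f\in L^p$ and $g\in L^q$.

Let $\ell^p(\ell^2)$ be the $\ell^p$-sum of countably many copies of $\ell^2$. It embeds isometrically in $L^p$: take a sequence of independent Gaussian variables on each of countably many disjoint intervals.

**Theorem 2.3** (see Haydon, Odell and Schlumprecht [19]). *Let $p>2$. A closed subspace of $L^p$ either embeds isomorphically in $\ell^p\oplus\ell^2$ or contains an isomorphic copy of $\ell^p(\ell^2)$.*

We call a monotone operator $G:E\to E^*$ *$p$-admissible* if it satisfies the following conditions:

(G1) $G(\lambda x)=|\lambda|^{p-2}\lambda\,Gx$ for all $x$ and all $\lambda\ne0$;

(G2) for bounded sequences, $\langle x_n-y_n,Gx_n-Gy_n\rangle\to0$ implies $\|x_n-y_n\|\to0$;

(G3) $G$ is uniformly continuous on bounded sets;

(G4) $G$ is weakly sequentially continuous.

Condition (G2) is uniform monotonicity on bounded sets. It implies strict monotonicity.

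**Lemma 2.4.** *Let $G$ be $p$-admissible on $E$. Then:*

1. *$\langle x,Gx\rangle\ge c\|x\|^p$ and $\|Gx\|\le C\|x\|^{p-1}$;*
2. *$(G+T)^{-1}$ is single-valued and defined on all of $E^*$ for every maximal monotone $T$;*
3. *$G$ is bijective and $G^{-1}$ is $q$-admissible on $E^*$;*
4. *every space isomorphic to a closed subspace or a quotient of $E$ carries a $p$-admissible operator.*

*Proof.* On the unit sphere, (1) follows from (G2) with $y_n=0$ and from boundedness of $G$. Homogeneity gives the general case. Part (2) follows from (1), Lemma 2.1 and strict monotonicity. Taking $T=0$ shows that $G$ is bijective.

By (1), $G^{-1}$ is bounded on bounded sets. For bounded sequences, (G2) and (G3) make the three statements

$$\|x_n-y_n\|\to0,\qquad \|Gx_n-Gy_n\|\to0,\qquad \langle x_n-y_n,Gx_n-Gy_n\rangle\to0$$

equivalent. Hence $G^{-1}$ satisfies (G2) and (G3), and it satisfies (G1) with exponent $q$. If $Gx_n\rightharpoonup x^*$, then $\{x_n\}$ is bounded and each weak subsequential limit $x$ satisfies $Gx=x^*$. Thus $x_n\rightharpoonup G^{-1}x^*$, which proves (3).

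If $i:Y\to E$ is an isomorphic embedding, then $i^*Gi$ is $p$-admissible on $Y$. The dual of a quotient of $E$ is a subspace of $E^*$, so two applications of (3) complete the proof of (4). □

For $x\in\mathbb R^k$ or $x\in\ell^2$, put $s_0=0$ and $s_n=x_1^2+\dots+x_n^2$. From now on $a=p/2-1$. Define

$$(\Phi x)_n=\frac{s_n^{p/2}-s_{n-1}^{p/2}}{x_n}=\frac p{2x_n}\int_{s_{n-1}}^{s_n}s^a\,ds, \tag{2.1}$$

with $(\Phi x)_n=0$ if $x_n=0$. The Cauchy–Schwarz inequality gives

$$(\Phi x)_n^2\le\frac{p^2}4\int_{s_{n-1}}^{s_n}s^{p-2}\,ds. \tag{2.2}$$

Hence each coordinate of $\Phi$ is continuous, and $|\Phi x|\le C|x|^{p-1}$.

**Lemma 2.5.** *Let $x,h\in\mathbb R^k$ with all $x_n\neq0$, and let $S=|x|^2$. Let $H$ be the function on $[0,S]$ that is affine on each $[s_{n-1},s_n]$ and satisfies $H(s_n)=\sum_{i\le n}x_ih_i$ for $0\le n\le k$. Put*

$$U=\int_0^Ss^aH'^2\,ds,\qquad V=\int_0^Ss^{a-1}HH'\,ds,\qquad W=\int_0^Ss^{a-2}H^2\,ds.$$

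*Then*

$$(\Phi'(x)h)_n=\frac p{2x_n}\int_{s_{n-1}}^{s_n}\big(s^aH'+2as^{a-1}H\big)\,ds, \tag{2.3}$$

$$\langle h,\Phi'(x)h\rangle=\frac p2(U+2aV),\qquad 2V=S^{a-1}H(S)^2+(1-a)W. \tag{2.4}$$

*Proof.* The integrals converge because $H$ is linear near $0$ and $a>-1$. The derivative of $s_n^{p/2}$ in the direction $h$ is $p\,s_n^aH(s_n)$, interpreted as $0$ for $n=0$. Also $H'=h_n/x_n$ on $(s_{n-1},s_n)$. Differentiating (2.1) therefore gives

$$(\Phi'(x)h)_n=\frac p{x_n}\int_{s_{n-1}}^{s_n}(s^aH)'\,ds-\frac p{2x_n}\int_{s_{n-1}}^{s_n}s^aH'\,ds,$$

which is (2.3). Multiplying by $h_n$ and summing gives the first identity in (2.4). The second is an integration by parts. □

## 3. Existence Theorem

This section shows that (1.3) satisfies the usual inequalities for $J_p$, up to constants, and is also weakly sequentially continuous.

**Theorem 3.1.** *Let $2\le p\le4$. Formula (1.3) defines a $p$-admissible operator $G:L^p\to L^q$. There are constants depending only on $p$ such that, for all $f,g\in L^p$,*

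$$\langle f-g,Gf-Gg\rangle\ge c\|f-g\|_p^p, \tag{3.1}$$

$$\|Gf-Gg\|_q^2\le C\big(\|f\|_p+\|g\|_p\big)^{p-2}\langle f-g,Gf-Gg\rangle. \tag{3.2}$$

*Proof.* For $p=2$, $G$ is the identity. Assume $p>2$, so that $0<a\le1$.

We first estimate $\Phi'$, in the notation of Lemma 2.5. Since $a\le1$, (2.4) gives $V\ge0$. Consequently

$$\langle h,\Phi'(x)h\rangle\ge\frac p2U=\sum_nh_n^2\,\frac{s_n^{a+1}-s_{n-1}^{a+1}}{s_n-s_{n-1}}\ge\sum_nh_n^2s_n^a. \tag{3.3}$$

By (2.3) and the Cauchy–Schwarz inequality,

$$|\Phi'(x)h|^2\le\frac{p^2}2\big(S^aU+4a^2Z\big),\qquad Z=\int_0^Ss^{2a-2}H^2\,ds.$$

If $a<1$, then (2.4) gives $Z\le S^aW\le 2S^aV/(1-a)$. If $a=1$, then $H(S)^2=2V$ and

$$Z=SH(S)^2-2\int_0^SsHH'\,ds\le2SV+\tfrac12Z+2SU,$$

so $Z\le4S(U+V)$. In both cases

$$|\Phi'(x)h|^2\le C|x|^{p-2}\langle h,\Phi'(x)h\rangle, \tag{3.4}$$

with $C$ independent of $k$. In particular, $|\Phi'(x)h|\le C|x|^{p-2}|h|$.

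Next we integrate these estimates. Let $x,y\in\mathbb R^k$ have no zero coordinate, and put $h=x-y$. The segment $y+th$, $0\le t\le1$, meets the coordinate hyperplanes in finitely many points. Along it, $\Phi$ is continuous and has a bounded derivative away from those points. Hence

$$\Phi x-\Phi y=\int_0^1\Phi'(y+th)h\,dt.$$

Let $\tau_n=h_1^2+\dots+h_n^2$. Along the segment, $s_n$ is a nonnegative polynomial in $t$ of degree at most two, with coefficient $\tau_n$ at $t^2$. Thus $s_n\ge\tau_n(t-t_n)^2$ for some real $t_n$. We have $|t-t_n|\ge1/4$ on at least half of $[0,1]$, so $\int_0^1s_n^a\,dt\ge\tau_n^a/32$. Now (3.3) gives

$$\langle x-y,\Phi x-\Phi y\rangle\ge\frac1{32}\sum_nh_n^2\tau_n^a\ge\frac1{32}\int_0^{|h|^2}\tau^a\,d\tau\ge\frac1{64}|x-y|^p. \tag{3.5}$$

Similarly, (3.4) and Jensen's inequality give

$$|\Phi x-\Phi y|^2\le C(|x|+|y|)^{p-2}\langle x-y,\Phi x-\Phi y\rangle. \tag{3.6}$$

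Both estimates extend to all of $\mathbb R^k$ by continuity. They then extend to $\ell^2$, because $\Phi$ commutes with truncation to the first $k$ coordinates.

We now pass to $L^p$. If $k<n$, then $I_k$ either contains $I_n$ or is disjoint from it. So for $t\in I_n$, the squares of the first $n-1$ coordinates of $Df(t)$ sum to $\sigma_n$. Since $\chi_n=\pm1$ on $I_n$ and $\chi_n=0$ elsewhere, it follows that

$$D(Gf)(t)=\Phi(Df(t)). \tag{3.7}$$

By (2.2) and Lemma 2.2, $Gf\in L^q$ and $\|Gf\|_q\le C\|f\|_p^{p-1}$. Integrating (3.5) gives (3.1).

Put $w=|Df|+|Dg|$ and $m=\langle Df-Dg,\Phi(Df)-\Phi(Dg)\rangle\ge0$. By (3.6),

$$|D(Gf-Gg)|\le Cw^{(p-2)/2}m^{1/2}.$$

Hölder's inequality with $\frac1q=\frac{p-2}{2p}+\frac12$ gives (3.2).

Condition (G1) is clear from (1.3), and (G2) and (G3) follow from (3.1) and (3.2). Finally, let $f_j\rightharpoonup f$. The $n$th Haar coefficient of $Gf_j$ is a continuous function of the first $n$ coefficients of $f_j$, so it converges to the $n$th coefficient of $Gf$. The sequence $\{Gf_j\}$ is bounded in $L^q$, and the Haar functions span a dense subspace of $L^p$. Hence $Gf_j\rightharpoonup Gf$. □

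**Corollary 3.2.** *Let $4/3\le p\le4$. Every space isomorphic to a closed subspace of a quotient of $L^p$ carries a $p$-admissible operator. For $4/3\le p\le2$, the operator on $L^p$ can be chosen so that, for $f\neq g$,*

$$\langle f-g,Gf-Gg\rangle\ge\frac{c\,\|f-g\|_p^2}{(\|f\|_p+\|g\|_p)^{2-p}},\qquad \|Gf-Gg\|_q\le C\|f-g\|_p^{p-1}. \tag{3.8}$$

*Proof.* If $4/3\le p\le2$, then $2\le q\le4$. Let $G$ be the inverse of the operator that Theorem 3.1 provides on $L^q$. It is $p$-admissible by Lemma 2.4(3). The first estimate in (3.8) follows from (3.2), since $\|Gf\|_q\le C\|f\|_p^{p-1}$ and $(p-1)(q-2)=2-p$. The second follows from (3.1). Lemma 2.4(4) handles subspaces and quotients. □

In particular, the corollary applies to the Sobolev spaces $W^{k,p}(\Omega)$ on open sets $\Omega\subset\mathbb R^d$, for $4/3\le p\le4$.

## 4. Nonexistence Theorem

To prove the converse, we extract a triangular operator on a Euclidean space from an arbitrary weakly sequentially continuous monotone operator. We first show that a triangular operator with growth of order $p$ forces $\Phi$ to be monotone on positive orthants.

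Let $\mathcal H$ be the space of finitely supported real functions on $\mathbb R$, with the Euclidean norm and unit vectors $e_t$. Let $\mathcal B$ be its closed unit ball. A *model with bound $M$* is a map $\Lambda:\mathcal B\to\mathcal H$ such that:

(M1) $\Lambda$ is monotone and $|\Lambda x|\le M$ for all $x\in\mathcal B$;

(M2) there is a real function $\theta$ on finite lists such that, whenever $x\in\mathcal B$ has support $\{t_1<\dots<t_k\}$,

$$\Lambda x=\sum_{i=1}^k\theta\big(x(t_1),\dots,x(t_i)\big)\,e_{t_i}.$$

**Theorem 4.1.** *Let $1<p<\infty$ and $0<\eta<1$. If a model $\Lambda$ satisfies*

$$\eta|x|^p\le\langle x,\Lambda x\rangle\le\eta^{-1}|x|^p \tag{4.1}$$

*for all $x\in\mathcal B$, then $4/3\le p\le4$.*

*Proof. Step 1: vectors that nearly reproduce themselves.* On functions supported in $(0,1)$, define linear isometries

$$R_me_t=m^{-1/2}\sum_{i=0}^{m-1}e_{(t+i)/m},\qquad m\in\mathbb N.$$

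Thus $R_mw$ consists of $m$ consecutive copies of $m^{-1/2}w$, and $R_mR_n=R_{mn}$. Fix an irrational $t\in(0,1)$. The vectors $R_ne_t$, $n\in\mathbb N$, have disjoint supports. Let $F_N$ be the set of divisors of $N!$, and put

$$w_N=(\#F_N)^{-1/2}\sum_{n\in F_N}R_ne_t.$$

Then $|w_N|=1$. The exponent of each prime in $N!$ tends to infinity, so for each fixed $m$,

$$|R_mw_N-w_N|^2=\frac{\#(mF_N\,\triangle\,F_N)}{\#F_N}\longrightarrow0. \tag{4.2}$$

*Step 2: a radial limit.* For a unit vector $w$, put $\beta_w(r)=\langle w,\Lambda(rw)\rangle$ for $0\le r\le1$. By (M2), this function depends only on the ordered list of nonzero values of $w$. For unit vectors $v,w$ and $0\le r<r'\le1$, monotonicity gives

$$0\le\langle r'v-rw,\Lambda(r'v)-\Lambda(rw)\rangle\le(r'-r)\big(\beta_v(r')-\beta_w(r)\big)+2M|v-w|.$$

Hence

$$\beta_w(r)\le\beta_v(r')+\frac{2M|v-w|}{r'-r}. \tag{4.3}$$

In particular, each $\beta_w$ is nondecreasing. By Helly's theorem we may pass to a subsequence along which $\beta_{w_N}$ converges pointwise to a nondecreasing function $\beta$.

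Call a sequence of unit vectors $\{v_N\}$ *good* if $\beta_{v_N}(r)\to\beta(r)$ at every continuity point $r\in(0,1)$ of $\beta$. Suppose that a sequence of unit vectors $\{v_N\}$ admits, for each $\varepsilon>0$, a good sequence $\{v_N'\}$ with $\limsup|v_N-v'_N|\le\varepsilon$. Then $\{v_N\}$ is good. Indeed, for continuity points $r''<r<r'$, (4.3) gives

$$\beta(r'')\le\liminf_N\beta_{v_N}(r)\le\limsup_N\beta_{v_N}(r)\le\beta(r'),$$

and we let $r',r''\to r$.

Let $w_N^i$ be the translate of $w_N$ into $(i-1,i)$. For $b\in(0,\infty)^k$ put $w_N(b)=\sum_ib_iw_N^i$. We claim that $\{w_N(b)\}$ is good whenever $|b|=1$.

Suppose first that $b_i^2=m_i/m$, with positive integers $m_i$ summing to $m$. Replace the $i$th copy of $w_N$ by the corresponding translate of $R_{m_i}w_N$. By (4.2), this changes $w_N(b)$ by a vector tending to zero. The new vector has the same ordered list of values as $R_mw_N$, and $\{R_mw_N\}$ is good by (4.2). This proves the claim for a dense set of $b$. It follows for all unit $b$, because $|w_N(b)-w_N(b')|=|b-b'|$.

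Put $\Psi(s)=\sqrt s\,\beta(\sqrt s)$. This function is nondecreasing, and (4.1) gives

$$\eta s^{p/2}\le\Psi(s)\le\eta^{-1}s^{p/2},\qquad 0\le s\le1. \tag{4.4}$$

Let $b\in(0,\infty)^k$ satisfy $|b|<1$, and suppose that each $s_i=b_1^2+\dots+b_i^2$ is a continuity point of $\Psi$. By (M2), the restriction of $\Lambda w_N(b)$ to $(0,i)$ is $\Lambda w_N(b_1,\dots,b_i)$. The claim therefore shows that

$$\sum_{l\le i}b_l\langle w_N^l,\Lambda w_N(b)\rangle\longrightarrow\Psi(s_i).$$

Taking differences, we obtain

$$\langle w_N^i,\Lambda w_N(b)\rangle\longrightarrow\frac{\Psi(s_i)-\Psi(s_{i-1})}{b_i}.$$

If $b'$ is a second such vector, with partial sums $s_i'$, then monotonicity of $\Lambda$ yields

$$\sum_{i=1}^k(b_i-b_i')\left(\frac{\Psi(s_i)-\Psi(s_{i-1})}{b_i}-\frac{\Psi(s'_i)-\Psi(s'_{i-1})}{b'_i}\right)\ge0. \tag{4.5}$$

*Step 3: averaging over scales.* Now let $b,b'\in(0,\infty)^k$ be arbitrary. Choose $\lambda_0>0$ with $\lambda_0\max\{|b|^2,|b'|^2\}<1$. For all but countably many $\lambda\in(0,\lambda_0)$, we may apply (4.5) to $\sqrt\lambda\,b$ and $\sqrt\lambda\,b'$. This gives (4.5) for $b,b'$ with $\Psi(\lambda\,\cdot)$ in place of $\Psi$.

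For fixed $s\in[0,1/\lambda_0)$, a change of variable and (4.4) give, as $\varepsilon\downarrow0$,

$$\frac1{\log(1/\varepsilon)}\int_\varepsilon^{\lambda_0}\frac{\Psi(\lambda s)}{\lambda^{p/2}}\,\frac{d\lambda}\lambda=\kappa_\varepsilon s^{p/2}+o(1),$$

where

$$\kappa_\varepsilon=\frac1{\log(1/\varepsilon)}\int_\varepsilon^1\frac{\Psi(\tau)}{\tau^{p/2}}\,\frac{d\tau}\tau\in[\eta,\eta^{-1}].$$

Inequality (4.5) is linear in $\Psi$. We may thus average it, divide by $\kappa_\varepsilon$, and let $\varepsilon\downarrow0$. The result is $\langle b-b',\Phi b-\Phi b'\rangle\ge0$. Hence $\Phi$ is monotone on $(0,\infty)^k$ for every $k$.

*Step 4: the range of $p$.* Every continuous piecewise affine function $H$ on an interval $[0,S]$ with $H(0)=0$ arises in Lemma 2.5 from some $x\in(0,\infty)^k$ and $h\in\mathbb R^k$. To see this, let the $s_n$ be its nodes, and take $x_n=(s_n-s_{n-1})^{1/2}$ and $h_n=x_nH'|_{(s_{n-1},s_n)}$. So $U+2aV\ge0$ for all such $H$. By interpolation and (2.4),

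$$\int_0^\infty s^aH'^2\,ds+a(1-a)\int_0^\infty s^{a-2}H^2\,ds\ge0\qquad\text{for all }H\in C_c^\infty(0,\infty).$$

Substitute $H(s)=s^{(1-a)/2}\zeta(\log s)$ with $\zeta\in C_c^\infty(\mathbb R)$. Since

$$\frac{(1-a)^2}4+a(1-a)=\frac{(4-p)(3p-4)}{16},$$

we obtain

$$\int_{\mathbb R}\zeta'^2+\frac{(4-p)(3p-4)}{16}\int_{\mathbb R}\zeta^2\ge0.$$

Replacing a nonzero $\zeta$ by $\zeta(\cdot/L)$ and letting $L\to\infty$ gives $(4-p)(3p-4)\ge0$. □

The next theorem assumes neither homogeneity nor norm continuity of the operator.

**Theorem 4.2.** *Let $1<p<4/3$ or $4<p<\infty$, and let $E$ contain an isomorphic copy of $\ell^p(\ell^2)$. Let $B:E\to E^*$ be monotone and weakly sequentially continuous. Then, for every $x_0\in E$ and $R>0$,*

$$\inf_{\|x-x_0\|=R}\langle x-x_0,Bx-Bx_0\rangle=0. \tag{4.6}$$

*In particular, $B$ is not coercive.*

*Proof.* Let $X=\ell^p(\ell^2)$, and choose an embedding $i:X\to E$ with $\|iz\|\ge\|z\|$. Replace $B$ by the operator $z\mapsto i^*(B(x_0+iz)-Bx_0)$ on $X$, which vanishes at $0$. The function $t\mapsto\langle tz,B(tz)\rangle$ is then nonnegative and nondecreasing for $t\ge0$. It therefore suffices to find $z\in X$ with $\|z\|\ge R$ and $\langle z,Bz\rangle$ arbitrarily small.

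Let $M>0$ bound $\|Bz\|$ for $\|z\|\le R+1$, and fix $\eta\in(0,1)$. By Tychonoff's theorem, the models with bound $M$ form a compact set under pointwise convergence. Those satisfying (4.1) for all $x$ with $\delta\le|x|\le1$ form closed subsets that decrease as $\delta\downarrow0$. Their intersection is empty by Theorem 4.1. Hence there is $\delta>0$ such that

$$\text{every model with bound }M\text{ violates (4.1) at some }x\text{ with }\delta\le|x|\le1. \tag{4.7}$$

We next associate a model with each $z\in X$ of norm at most $R$. Let $\{e_{j,n}\}_n$ be the unit vector basis of the $j$th summand of $X$. Write $\operatorname{Lim}$ for the iterated limit $\lim_j\lim_{n_1}\cdots\lim_{n_k}$ along a fixed free ultrafilter on $\mathbb N$. Put

$$\theta(b_1,\dots,b_k)=\operatorname{Lim}\Big\langle e_{j,n_k},B\Big(z+\sum_{l\le k}b_le_{j,n_l}\Big)\Big\rangle,$$

and define $\Lambda$ by (M2). If $x\in\mathcal B$ and $y\in\mathcal H$ both vanish outside $\{t_1<\dots<t_k\}$, then

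$$\langle y,\Lambda x\rangle=\operatorname{Lim}\Big\langle\sum_ly(t_l)e_{j,n_l},\,B\Big(z+\sum_lx(t_l)e_{j,n_l}\Big)\Big\rangle. \tag{4.8}$$

By linearity it is enough to check this for $y=e_{t_m}$. Since $e_{j,n}\rightharpoonup0$ as $n\to\infty$, weak sequential continuity shows that the limits in $n_k,\dots,n_{m+1}$ delete the terms with $l>m$ from the argument of $B$. If $x(t_m)=0$, the limit in $n_m$ is zero. Otherwise the remaining limit is the required value of $\theta$, since terms with zero coefficient play no role.

The limit in (4.8) depends only on indices with $n_1<\dots<n_k$, for which the vectors $e_{j,n_l}$ are orthonormal. Thus (4.8) implies (M1), and $\Lambda$ is a model with bound $M$.

Starting from $z_0=0$, we now construct sums $z_m=u_1+\dots+u_m$. The vectors $u_l$ will lie in distinct summands, with $\delta\le\|u_l\|\le1$ and

$$\frac{\langle u_l,Bz_m\rangle}{\|u_l\|^p}\notin[\eta,\eta^{-1}]\qquad(1\le l\le m). \tag{4.9}$$

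Suppose that $z_m$ has been constructed and $\|z_m\|<R$. Apply (4.7) to the model associated with $z_m$, and use (4.8) with $y=x$. For infinitely many $j$, this gives a vector $v_j$ in the $j$th summand with

$$\delta\le\|v_j\|\le1,\qquad \frac{\langle v_j,B(z_m+v_j)\rangle}{\|v_j\|^p}\notin[\eta,\eta^{-1}].$$

As $j\to\infty$ we have $v_j\rightharpoonup0$, and hence $B(z_m+v_j)\rightharpoonup Bz_m$. The finitely many conditions (4.9) are open, so they persist when $z_m$ is replaced by $z_m+v_j$ with $j$ large. Take $u_{m+1}=v_j$ for such a $j$, in a summand not yet used.

Since $\|z_m\|^p\ge m\delta^p$, the construction stops at some $z=z_m$ with $R\le\|z\|\le R+1$. Let $v$ be the sum of those $u_l$ for which the quotient in (4.9) exceeds $\eta^{-1}$. Then

$$\eta^{-1}\|v\|^p\le\langle v,Bz\rangle\le M\|v\|,$$

so $\|v\|\le(\eta M)^{1/(p-1)}$. The other quotients are less than $\eta$. Therefore

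$$\langle z,Bz\rangle\le\eta(R+1)^p+M(\eta M)^{1/(p-1)}.$$

The bound $M$ does not depend on $\eta$, so letting $\eta\to0$ proves (4.6).

For the original operator, (4.6) with $x_0=0$ gives $\inf_{\|x\|=R}\langle x,Bx\rangle/R\le\|B0\|$ for every $R$. So it is not coercive. □

**Corollary 4.3.** *For $1<p<\infty$, the following are equivalent:*

1. *$4/3\le p\le4$;*
2. *$L^p$ carries a $p$-admissible operator;*
3. *there is a weakly sequentially continuous coercive monotone operator $L^p\to L^q$.*

*Moreover, there is a weakly sequentially continuous operator $L^p\to L^q$ that is strongly monotone on bounded sets if and only if $4/3\le p\le2$.*

*Proof.* The equivalence follows from Corollary 3.2, Lemma 2.4(1) and Theorem 4.2. For the last assertion, (3.8) gives existence, and (4.6) excludes $p<4/3$.

Suppose that such an operator $B$ exists for some $p>2$. On the unit ball, let $M$ be its bound and $c$ its constant of strong monotonicity. Take disjointly supported unit vectors $f_1,\dots,f_n$, and put $x=n^{-1/p}\sum\varepsilon_if_i$ with independent random signs. Let $x^i$ be obtained by reversing the $i$th sign. Then

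$$M\ge\mathbb E\langle x,Bx\rangle=\frac14\sum_i\mathbb E\langle x-x^i,Bx-Bx^i\rangle\ge c\,n^{1-2/p},$$

which fails for large $n$. □

**Corollary 4.4.** *Let $4<p<\infty$. A closed subspace of $L^p$ carries a weakly sequentially continuous coercive monotone operator if and only if it embeds isomorphically in $\ell^p\oplus\ell^2$.*

*Proof.* Necessity follows from Theorems 2.3 and 4.2. Conversely, $B(x,y)=(J_px,y)$ has the required properties on $\ell^p\oplus\ell^2$, and so does $i^*Bi$ for every isomorphic embedding $i$. □

## 5. Application to Minimization and Extension Problems

In this section $4/3\le p\le4$, the space $E$ is isomorphic to a closed subspace of a quotient of $L^p$, and $G$ is a $p$-admissible operator on $E$, as provided by Corollary 3.2. For a closed subspace $N\subset E$, let $N^\perp\subset E^*$ be its annihilator.

**Theorem 5.1.** *Let $\varphi:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Suppose that its set of minimizers is an affine subspace $F=z+N$, and that $\operatorname{dist}(\cdot,F)$ is bounded on each sublevel set of $\varphi$. Let $x_1\in E$, $\inf_nr_n>0$, and*

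$$x_{n+1}=(G+r_n\partial\varphi)^{-1}Gx_n.$$

*Then $\{x_n\}$ converges weakly to the unique $v\in F$ with $Gv-Gx_1\in N^\perp$.*

*Proof.* The sequence is well defined by Lemma 2.4(2). Put

$$g_n=\frac{Gx_n-Gx_{n+1}}{r_n}\in\partial\varphi(x_{n+1}).$$

The subgradient inequality shows that $g_n$ is bounded above on $F$. Hence $g_n\in N^\perp$, and so $Gx_n-Gx_1\in N^\perp$ for all $n$. For $n\ge2$ we also have

$$\varphi(x_n)-\varphi(x_{n+1})\ge\langle x_n-x_{n+1},g_n\rangle\ge0.$$

Thus $\langle x_n-x_{n+1},g_n\rangle\to0$, and $x_n=m_n+b_n$ with $m_n\in N$ and $\{b_n\}$ bounded. Therefore

$$c\|x_n\|^p\le\langle x_n,Gx_n\rangle=\langle m_n,Gx_1\rangle+\langle b_n,Gx_n\rangle\le C\big(1+\|x_n\|+\|x_n\|^{p-1}\big),$$

so $\{x_n\}$ is bounded.

Along a subsequence with $r_n\to\infty$, boundedness gives $g_n\to0$. Along a subsequence with $r_n$ bounded, the same follows from (G2), (G3) and $\inf r_n>0$. Hence $g_n\to0$. Since

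$$\varphi(x_{n+1})\le\varphi(z)+\langle x_{n+1}-z,g_n\rangle,$$

every weak subsequential limit $v$ lies in $F$. By (G4), it satisfies $Gv-Gx_1\in N^\perp$. Two points $v,v'\in F$ with this property satisfy $\langle v-v',Gv-Gv'\rangle=0$, so they coincide. □

The passage from (1) to (2) in the next theorem is Zippin's selection argument [10].

**Theorem 5.2.** *There is a constant $\kappa$, depending only on $E$, for which the following hold.*

1. *Every bounded linear surjection $L$ from $E$ onto a Banach space $Z$ has a weakly sequentially continuous right inverse $\rho:Z\to E$ with $\|\rho z\|\le\kappa\inf\{\|x\|:Lx=z\}$.*
2. *If $Y$ is a closed subspace of $E$ and $K$ is a compact Hausdorff space, then every bounded linear operator $A:Y\to C(K)$ has a linear extension $\widetilde A:E\to C(K)$ with $\|\widetilde A\|\le\kappa\|A\|$.*

*Proof.* Let $N=\ker L$. The normal cone operator of the affine set $L^{-1}z$ is maximal monotone and takes the value $N^\perp$ on that set. By Lemma 2.4(2), there is a unique $x=\rho z$ with

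$$Lx=z,\qquad Gx\in N^\perp. \tag{5.1}$$

If $Lx'=z$, then

$$c\|x\|^p\le\langle x,Gx\rangle=\langle x',Gx\rangle\le C\|x'\|\,\|x\|^{p-1},$$

which gives the norm estimate. If $z_n\rightharpoonup z$, then $\{\rho z_n\}$ is bounded by this estimate and the open mapping theorem. By (G4), each of its weak subsequential limits satisfies (5.1). Hence $\rho z_n\rightharpoonup\rho z$, which proves (1).

This argument uses only admissibility, so by Lemma 2.4(3) it also applies to $E^*$, after enlarging $\kappa$. Let $\rho$ be the resulting right inverse of the restriction map $E^*\to Y^*$. The Hahn–Banach theorem gives $\|\rho y^*\|\le\kappa\|y^*\|$.

Since $Y$ is separable and reflexive, the weak topology is metrizable on bounded subsets of $Y^*$. Thus $\rho$ is weakly continuous on those sets. The map $t\mapsto A^*\delta_t$ from $K$ to $Y^*$, where $\delta_t$ is evaluation at $t$, is bounded and weakly continuous. Consequently

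$$(\widetilde Ax)(t)=\langle x,\rho(A^*\delta_t)\rangle$$

defines a linear operator from $E$ into $C(K)$. It extends $A$ and has norm at most $\kappa\|A\|$. □

Taking $E=L^p$ answers the question of Johnson and Zippin for $4/3\le p\le4$. We make no claim that this range is necessary for the extension property.
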